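# One Noisy Example Separates Few Mistakes from Fast Convergence in Language Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg, Peale and Reingold showed that a generator for $N$ languages can converge in optimal time while making at most $\log_2 N$ mistakes. They also bounded the mistakes by $O(M+\log N)$ when $M$ examples are noisy, and asked whether this bound is compatible with the known convergence times. We show that it is not: a single noisy example can force $N/4$ mistakes on every generator that converges optimally on clean data. We then determine the trade-off. If the optimal convergence times are stretched by a factor $\alpha$, the worst-case cost of each noisy example is $\Theta(1+N/\alpha)$ mistakes. A stretch of order $N$ is therefore necessary and sufficient for $O(M+\log N)$ mistakes. For countable classes, we show that no mistake bound depending only on the index of the target is compatible with generation in the limit under vanishing noise. Under finite noise, logarithmic mistake bounds and non-uniform convergence can be combined.

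## 1 Introduction

In the model of language generation introduced by Kleinberg and Mullainathan [KM24], an adversary lists examples from an unknown language in a known class $\mathcal L$, and a generator tries to produce unseen members of that language. Its performance can be measured by the time of its last mistake or by its total number of mistakes.

Kleinberg, Peale and Reingold [KPR26] proved that for finite classes and clean data there is no need to choose between these measures. One generator makes at most $\log_2|\mathcal L|$ mistakes and stops making them at the optimal time, which is given by the closure dimension.

Each measure is also under control when $M$ examples fall outside the target. Raman and Raman [RR25] found the optimal last-mistake time. Building on Joshi et al. [J+25], [KPR26] obtained, for each $\gamma\in(0,3/4]$, the mistake bound

$$(1+2\gamma)M+\frac{\log_2|\mathcal L|}{\gamma}. \tag{1}$$

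Whether one generator can have both guarantees is posed as a key open question in [KPR26, Sections 7.1 and 8]. The following example shows that it cannot, even for $M=1$.

**Example 1 (One noisy example).** Let $N$ be even. We build languages $L_1,\dots,L_N$ from two kinds of elements.

- For each $j\in[N]$, a point $p_j$ lies in every language except $L_j$.
- For each $U\subseteq[N]$ of size $N/2$, an infinite set $C_U$ consists of elements lying in exactly the languages $L_j$ with $j\notin U$.

An intersection of languages that contains $N/2$ of the points $p_j$ contains some $C_U$. So every finite intersection has fewer than $N/2$ elements, and an optimal generator makes no mistake after round $N/2$ on a clean stream.

Now present $p_1,\dots,p_N$. In a round $t>N/2$, each unseen point $p_u$ lies outside $L_u$, and $L_u$ contains every example so far. An optimal generator must therefore avoid all these points. It has to output from some $C_U$, which is a mistake on half of the languages. After $N/2$ such rounds, some language has suffered $N/4$ mistakes. Yet only one of the examples was noisy for that language, so (1) with $\gamma=1/2$ allows just $2+2\log_2N$.

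The example uses the exact optimal deadline and a finite class. This leaves two questions.

> **Q1.** *How much must convergence be delayed before the bound (1) becomes achievable, and what is possible with a smaller delay?*
>
> **Q2.** *For countable classes, can the logarithmic mistake bounds of [KPR26] be combined with convergence under finite noise, or under vanishing noise?*

### 1.1 Our Contributions

Call a generator *$\alpha$-timely* if, at every noise level, its last mistake comes within $\alpha$ times the optimal deadline.

1. **The cost of a noisy example.** Among guarantees of the form $\beta M+O(\log N)$, the best coefficient available to $\alpha$-timely generators is $\beta=\Theta(1+N/\alpha)$, uniformly in $\alpha$ (Corollary 9). This answers Q1. The lower bound needs the deadline only on clean streams.

2. **Bounds at every noise level.** The optimal number of mistakes is $\Theta(M+\log N+NM/\alpha)$ whenever $M\le\alpha$, and for all $M$ whenever $\alpha$ is constant (Theorem 4). In the remaining range our bounds differ by a factor $O(\log 2\alpha)$, which we have not been able to remove.

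3. **A generator that attains the trade-off.** We adapt multiplicative weights to rounds in which a deadline forbids outputting the adversary's example. With $\alpha\ge30N/\gamma$, the resulting generator satisfies (1) exactly. It also makes finitely many mistakes under vanishing noise (Theorem 5).

4. **Countable classes.** The answer to Q2 is negative for vanishing noise, however slowly the noise accumulates and however weak the mistake bound is as a function of the index (Theorem 10). It is positive for finite noise (Theorem 11).

## 2 Related Work

Li, Raman and Tewari [LRT25] introduced the closure dimension and formalized uniform and non-uniform generation. Charikar and Pabbaraju [CP25a, CP25b] studied non-uniform convergence times and their Pareto frontier.

Noisy generation was introduced in [RR25] and developed in [BPZ26, LZ26a]. Butoi and Cotterell [BC26] bound its sample complexity for concrete families of formal languages. Mehrotra et al. [MVYZ25] proved that every countable class can be generated in the limit from enumerations in which the fraction of noise tends to zero. These works concern convergence. In the other direction, Li, Raman and Tewari [LRT26] characterize optimal mistake counts and agnostic regret, with no deadlines imposed.

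The closest results to ours are the trade-off in [KPR26, Section 6.3] and its refinement by Li and Zhang [LZ26b], who find the exact frontier for a family of staircase classes. Both concern clean streams, where the conflict comes from giving different languages different deadlines. In our finite classes all languages share the same deadlines, and the conflict disappears on clean streams.

We borrow several tools. The weight update is that of [J+25], as used in [KPR26]. Lemma 6 is a standard expander argument in the style of Pinsker [Pin73], and Theorem 8 uses the usual analysis of greedy set cover [Joh74]. Theorem 10 adapts the staircase of [KPR26]. Theorem 11 uses the growing subclasses and noise levels of [RR25].

## 3 Timely Generation from Noisy Streams

We follow the conventions of [KPR26]. Languages are infinite subsets of a countable universe $\mathcal X$. In round $t$, a deterministic generator outputs $\hat x_t\notin x_{1:t-1}$, and then the adversary reveals $x_t\notin x_{1:t-1}$. Elements outside $x_{1:t-1}$ are *unseen*. The round is a *mistake on $L$* if $\hat x_t\notin L$.

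The *noise* of $L$ after $t$ rounds is $\nu_t(L)=|x_{1:t}\setminus L|$. A stream is *$M$-noisy for $L$* if $\nu_t(L)\le M$ for all $t$, and *clean* if $M=0$. The intersection of an empty family of languages is $\mathcal X$.

**Definition 1 (Noisy closure dimension [RR25]).** $\mathsf{NC}_k(\mathcal L)$ is the largest size of a finite set $S$ for which the languages $L\in\mathcal L$ with $|S\setminus L|\le k$ have finite intersection. It is $0$ if there is no such set.

Thus $\mathsf{NC}_0$ is the closure dimension $\mathsf{Cdim}$, the largest size of a finite intersection. By definition,

$$|S|>\mathsf{NC}_k\quad\Longrightarrow\quad\bigcap\{L\in\mathcal L:|S\setminus L|\le k\}\ \text{ is infinite}. \tag{2}$$

A *circuit* is a subfamily with finite intersection all of whose proper subfamilies have infinite intersection.

**Lemma 1.** *If a finite class $\mathcal L$ has a circuit, then*
$$\mathsf{NC}_k(\mathcal L)=\max_{\text{circuits }\mathcal C}\Big(\big|\textstyle\bigcap\mathcal C\big|+k|\mathcal C|\Big).$$
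*Otherwise $\mathsf{NC}_k=0$ for all $k$. In both cases $\mathsf{NC}_k$ is non-decreasing in $k$, and*
$$\mathsf{NC}_k\le\mathsf{Cdim}+k|\mathcal L|,\qquad \mathsf{NC}_M\le\frac Mk\,\mathsf{NC}_k\quad(1\le k\le M). \tag{3}$$

*Proof.* If the languages with $|S\setminus L|\le k$ have finite intersection, they include a circuit $\mathcal C$. Every element of $S$ lies in $\bigcap\mathcal C$ or in $S\setminus L$ for some $L\in\mathcal C$. Hence $|S|\le|\bigcap\mathcal C|+k|\mathcal C|$.

Conversely, let $\mathcal C$ be a circuit. For each $L\in\mathcal C$, infinitely many elements lie outside $L$ and in all other members of $\mathcal C$. Form $S$ from $\bigcap\mathcal C$ and $k$ such elements for each $L$. Every member of $\mathcal C$ misses exactly $k$ elements of $S$, so $\mathsf{NC}_k\ge|S|=|\bigcap\mathcal C|+k|\mathcal C|$. The remaining claims follow from the formula. ∎

By (2), a generator can avoid all mistakes after round $\mathsf{NC}_k+1$ on $k$-noisy streams, and it need not know $k$ [RR25]. If the class has a circuit, no generator does better. Indeed, once the adversary has listed the largest set $S$ constructed above, every output misses a member of $\mathcal C$.

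**Definition 2 (Timeliness).** Let $\alpha\ge1$ be an integer. A generator is *$\alpha$-timely* for a finite class $\mathcal L$ if, for every $k\ge0$, every $L\in\mathcal L$ and every stream that is $k$-noisy for $L$, it makes no mistake on $L$ after round $\alpha(\mathsf{NC}_k+1)$. It is *$\alpha$-timely on clean streams* if this holds for $k=0$.

Say that $L$ is *due* in round $t$ if $t>\alpha\big(\mathsf{NC}_{\nu_{t-1}(L)}+1\big)$.

**Lemma 2.** *A generator is $\alpha$-timely if and only if every output lies in all due languages. It is $\alpha$-timely on clean streams if and only if every output lies in all due languages of noise zero.*

*Proof.* Sufficiency follows because $\mathsf{NC}_k$ is non-decreasing. For necessity, extend $x_{1:t-1}$ by the unseen elements of a due language $L$. The resulting stream is $\nu_{t-1}(L)$-noisy for $L$, and the output in round $t$ is unchanged. ∎

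**Remark 1.** Our lower bounds for finite classes use a fixed prefix followed by all unseen elements of the target. They therefore hold for oblivious adversaries that must list the whole language. They also hold in expectation for randomized generators that meet their deadlines with probability one.

## 4 A Recipe for Generation with Restricted Outputs

The analysis in [J+25, KPR26] compares the generator's output with the adversary's example. This works because the generator could have output that example. A deadline may forbid it. In such rounds we update the weights as though the adversary had shown a permitted substitute.

In each round, let $A_t$ be a nonempty set of unseen elements, determined by $x_{1:t-1}$. Let $\mu_t$ be a distribution on $A_t$, determined by $x_{1:t}$. Write $\lambda_t(L)=\mu_t(\mathcal X\setminus L)$.

> **Algorithm 1: Weighted generation with substitute examples**
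>
> **Input:** positive weights $w_0$ on $\mathcal L$ with sum $1$, and $\eta\in(0,3/4]$.
>
> For $t=1,2,\dots$:
>
> 1. Output $\hat x_t\in A_t$ minimizing $\sum_L w_{t-1}(L)\mathbf 1[\hat x_t\notin L]$. If $\mathcal L$ is infinite, come within $2^{-t}$ of the infimum.
> 2. Observe $x_t$ and form $\mu_t$.
> 3. Set $w_t(L)=w_{t-1}(L)\,(1+\eta)^{\mathbf 1[\hat x_t\notin L]}\,(1-\eta)^{\lambda_t(L)}$.

**Lemma 3.** *For every $L$ and $T$, Algorithm 1 satisfies*
$$\sum_{t\le T}\mathbf 1[\hat x_t\notin L]\le(1+2\eta)\sum_{t\le T}\lambda_t(L)+\frac{\log_2(Z/w_0(L))}{\log_2(1+\eta)},$$
*where $Z=1$ for finite classes and $Z=2$ for countably infinite classes.*

The proof is the usual potential argument and appears in Appendix A. The work lies in choosing substitutes that are rarely noisy for the unknown target.

## 5 The Trade-off for Finite Classes

Let $\mathsf{Opt}(N,M,\alpha)$ be the least $B$ such that every class of at most $N$ languages has an $\alpha$-timely generator making at most $B$ mistakes on every $M$-noisy stream.

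**Theorem 4.** *For all integers $N\ge2$, $M\ge0$ and $\alpha\ge1$,*
$$\Omega\Big(M+\log N+\frac{NM}{\alpha\log2\alpha}\Big)\le\mathsf{Opt}(N,M,\alpha)\le O\Big(M+\log N+\frac{NM}{\alpha}\Big).$$
*If $M\le\alpha$, then $\mathsf{Opt}(N,M,\alpha)=\Theta(M+\log N+NM/\alpha)$. All implied constants are absolute.*

We give the algorithm first, then two lower bounds, and combine them in Section 5.4.

### 5.1 A Timely Generator with Few Mistakes

**Theorem 5.** *Let $|\mathcal L|=N$, $\alpha\ge1$ and $\gamma\in(0,3/4]$. There is an $\alpha$-timely generator such that, for every stream, every $L\in\mathcal L$ and every $T$,*
$$\sum_{t\le T}\mathbf 1[\hat x_t\notin L]\le(1+2\gamma)\Big(1+\frac{2N}{\alpha}\Big)\nu_T(L)+\frac{\log_2N}{\gamma}.$$
*If $\alpha\ge30N/\gamma$, the factor $1+2N/\alpha$ can be omitted. If $\nu_t(L)=o(t)$, the generator makes finitely many mistakes on $L$.*

The idea is to obey the stretched deadlines while choosing substitutes that obey the optimal ones. A substitute can then miss the target only while the due languages have noise below $M/\alpha$. These languages cannot forbid many examples without their noise exceeding that level.

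*Proof.* Let $A_t$ be the set of unseen elements lying in all due languages. If some language is due, define the *level* $k_t$ of the round as the largest value of $\nu_{t-1}$ among due languages. Then
$$t-1\ge\alpha(\mathsf{NC}_{k_t}+1), \tag{4}$$
so $A_t$ is infinite by (2). Any generator that outputs from $A_t$ is $\alpha$-timely by Lemma 2.

Call round $t$ *blocked* if $x_t\notin A_t$. In a blocked round of level at most $k$, the noise of some language increases from a value in $\{0,\dots,k\}$. Therefore
$$\text{at most }N(k+1)\text{ blocked rounds have level at most }k. \tag{5}$$

**The substitutes.** We define $\mu_t$ in three cases.

- *The round is not blocked.* Let $\mu_t$ be the point mass at $x_t$.

- *The round is blocked and $k_t=0$.* By (4), the past examples contain $\alpha$ disjoint sets $B_1,\dots,B_\alpha$ of size $\mathsf{NC}_0+1$. By (2), for each $j$ there is an unseen $z_j$ lying in every language that contains $B_j$. Due languages contain all past examples, so $z_j\in A_t$. Let $\mu_t$ be the law of $z_j$ for a uniformly random $j$.

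- *The round is blocked and $k_t\ge1$.* Let $Q_t=\{L':t-1>\mathsf{NC}_{\nu_{t-1}(L')}\}$. This family includes all due languages. It has infinite intersection, by (2) applied to the largest noise among its members. Let $\mu_t$ be a point mass at an unseen element of $\bigcap Q_t$.

**The noise of the substitutes.** Fix $L$ and $T$, and put $M=\nu_T(L)$. We claim that
$$\sum_{t\le T}\lambda_t(L)\le M+\frac{2NM}{\alpha}. \tag{6}$$
Unblocked rounds contribute at most $M$.

In a blocked round of level $0$, the language $L$ fails to contain at most $M$ of the sets $B_j$, so $\lambda_t(L)\le M/\alpha$. If these are the only blocked rounds that contribute, (5) bounds their total by $NM/\alpha$.

Otherwise, choose a blocked round $t\le T$ with $\lambda_t(L)>0$ whose level $k\ge1$ is as large as possible. Then $L\notin Q_t$, and (4) gives
$$\mathsf{NC}_M\ge\mathsf{NC}_{\nu_{t-1}(L)}\ge t-1>\alpha\,\mathsf{NC}_k.$$
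Monotonicity implies $M>k$. By (3), $(M/k)\mathsf{NC}_k>\alpha\,\mathsf{NC}_k$, and so $k<M/\alpha$. Every contributing blocked round has level at most $k$. By (5), there are at most $N(k+1)\le2Nk\le2NM/\alpha$ of them. This proves (6).

**The mistake bound.** Run Algorithm 1 with uniform weights and $\eta=2^\gamma-1$. By convexity, $\eta\le0.91\gamma$ for $\gamma\le3/4$. Lemma 3 and (6) bound the mistakes by
$$(1+1.82\gamma)\Big(1+\frac{2N}{\alpha}\Big)M+\frac{\log_2N}{\gamma}.$$
If $\alpha\ge30N/\gamma$, the coefficient of $M$ is at most $(1+1.82\gamma)(1+\gamma/15)\le1+2\gamma$.

Finally, if $\nu_t(L)=o(t)$, then $\mathsf{NC}_{\nu_{t-1}(L)}=o(t)$ by (3). So $L$ is due in all sufficiently late rounds. ∎

### 5.2 Lower Bound for Few Noisy Examples

Both lower bounds use two groups of languages. The languages $V_i$ have little noise, so their deadlines restrict the generator. The languages $W_j$ suffer the resulting mistakes. We arrange the noise of the $W_j$ using an expander.

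**Lemma 6.** *Let $n,c,r$ be positive integers with $2cr\le n$. There are sets $R_1,\dots,R_n\subseteq[n]$, each of size at most $r$, such that every $U\subseteq[n]$ of size $c$ meets $R_j$ for at least $cr/4$ indices $j$.*

The proof is in Appendix B.

**Theorem 7.** *Let $N\ge4\alpha$ and $1\le M\le\alpha$. There is a class of at most $N$ languages on which every generator that is $\alpha$-timely on clean streams makes at least $NM/(64\alpha)$ mistakes on some $M$-noisy stream.*

*Proof.* Put $n=\lfloor N/2\rfloor$ and $c=\lfloor n/(2\alpha)\rfloor=\lfloor N/(4\alpha)\rfloor\ge N/(8\alpha)$. Since $2cM\le n$, Lemma 6 with $r=M$ supplies sets $R_1,\dots,R_n$.

**The class.** The languages are $V_1,\dots,V_n,W_1,\dots,W_n$. The universe consists of points $p_1,\dots,p_n$ and a separate infinite set $C_U$ for each $U\subseteq[n]$ of size $c$.

- The point $p_i$ lies in every language except $V_i$ and those $W_j$ with $i\in R_j$.
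- The elements of $C_U$ lie in exactly those languages that contain $\{p_i:i\in U\}$.

Each language contains at least $n-M\ge c$ of the points, so it contains some $C_U$ and is infinite. A finite intersection contains no element of any $C_U$. It therefore consists of fewer than $c$ of the points. Hence $\alpha(\mathsf{NC}_0+1)\le\alpha c\le n/2$.

**The generator makes many mistakes.** Present $p_1,\dots,p_n$ and consider a round $t$ with $n/2<t\le n$. For every $u\ge t$, the language $V_u$ has noise zero and is due. By Lemma 2, the output is not $p_u$. So the output lies in some $C_U$. It is then a mistake on every $W_j$ such that $R_j$ meets $U$, and there are at least $cM/4$ such indices.

There are at least $n/2$ of these rounds. Averaging over $j$, some $W_j$ suffers at least $cM/8\ge NM/(64\alpha)$ mistakes. Its noise is $|R_j|\le M$. Complete the stream with the unseen elements of $W_j$. ∎

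### 5.3 Lower Bound for Many Noisy Examples

The previous construction stops working once every $V_i$ has become noisy. To repeat the attack indefinitely, we need the $V_i$ to stay due as their noise grows. By Lemma 1, this calls for a class whose circuits are all small. We take the circuits to be small solutions of a set cover problem.

**Theorem 8.** *Let $r=\lceil400\,\alpha\ln2\alpha\rceil$ and $N\ge4r$. There is a class of at most $N$ languages such that, for every $M\ge2r$, every $\alpha$-timely generator makes at least $NM/(192r)$ mistakes on some $M$-noisy stream.*

*Proof.* Put
$$c=\lfloor N/(4r)\rfloor,\qquad n=2cr,\qquad g=c+\lceil32c\ln2r\rceil.$$
Then $N/4\le n\le N/2$. We have $2r\le402(2\alpha)^2\le(2\alpha)^{11}$, so $r\ge33\alpha\ln2r$. Since $\ln2r\ge3$, we also have $g+1\le33c\ln2r$. Together these give
$$n\ge2\alpha(g+1). \tag{7}$$
Take $R_1,\dots,R_n$ from Lemma 6. Every $c$-element subset of $[n]$ meets $R_j$ for at least $n/8$ indices $j$.

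**The class.** The languages are again named $V_1,\dots,V_n,W_1,\dots,W_n$. Label $V_i$ by $\{i\}$ and $W_j$ by $R_j$. Call a family of these names *free* if it has no subfamily of at most $g$ members whose labels cover $[n]$. For each free family $F$, create a separate infinite set $C_F$ whose elements lie in exactly the members of $F$. These sets make up the universe.

Subfamilies of free families are free. So a family has infinite intersection if it is free, and empty intersection otherwise. Singletons are free because $r<n$, so every language is infinite. Every circuit has at most $g$ members and empty intersection. Lemma 1 gives
$$\mathsf{NC}_k\le gk. \tag{8}$$

**An element of every $V_i$ misses many $W_j$.** We claim that a free family $F$ containing all the $V_i$ omits more than $n/16$ of the $W_j$.

Suppose not. Then every $c$-element subset of $[n]$ meets at least $n/16$ of the labels $R_j$ with $W_j\in F$. We use these labels to cover $[n]$ greedily.

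Let $U$ be the uncovered set, and suppose $|U|\ge c$. Then $U$ contains at least $|U|/(2c)$ disjoint sets of size $c$. Averaging over the at most $n$ available labels, one label meets at least $|U|/(32c)$ of these sets. Choosing it multiplies $|U|$ by at most $1-1/(32c)$.

After at most $\lceil32c\ln2r\rceil$ steps, at most $n/(2r)=c$ points remain uncovered. Cover each remaining point $i$ with $V_i$. This uses at most $g$ members of $F$ in total, contradicting freeness.

**The stream.** For $i\in[n]$, let $F_i$ consist of the languages whose labels omit $i$. This family is free, since none of its labels contains $i$. The adversary makes $\rho=\lfloor M/r\rfloor\ge2$ passes. In each pass it presents one new element from each of $C_{F_1},\dots,C_{F_n}$. Each pass adds $1$ to the noise of $V_i$ and at most $r$ to the noise of $W_j$.

In any round $t$ of pass $q\ge2$, every $V_i$ has noise at most $q$. By (7) and (8),
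$$t>(q-1)n\ge qn/2\ge\alpha(gq+1)\ge\alpha(\mathsf{NC}_q+1).$$
So all the $V_i$ are due. By Lemma 2 and the claim, the output is a mistake on more than $n/16$ of the $W_j$.

There are $(\rho-1)n$ such rounds, and $\rho-1\ge M/(3r)$. Some $W_j$ therefore suffers at least
$$\frac{(\rho-1)n}{16}\ge\frac{NM}{192r}$$
mistakes. Its noise is at most $\rho r\le M$. Complete the stream with its unseen elements. ∎

### 5.4 Combining the Bounds

*Proof of Theorem 4.* The upper bound is Theorem 5 with $\gamma=1/2$.

Two lower bounds hold without any deadline. First, some class of $N$ languages forces $\lfloor\log_2N\rfloor$ mistakes on clean streams [KPR26, Section 5.2]. Second, alternating between two disjoint languages for $2M$ rounds gives each of them noise $M$ and forces $M$ mistakes on one of them. So $\mathsf{Opt}=\Omega(M+\log N)$.

If $M=0$ or $N<4\alpha$, this already matches the upper bound. Assume that $M\ge1$ and $N\ge4\alpha$. If $M\le\alpha$, Theorem 7 completes the proof.

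For $M>\alpha$, let $r=\Theta(\alpha\log2\alpha)$ be as in Theorem 8. We need $\mathsf{Opt}=\Omega(NM/r)$.

- If $N<4r$, then $NM/r<4M$, and the bound $\mathsf{Opt}\ge M$ suffices.
- If $M<2r$, Theorem 7 with $\alpha$ noisy examples gives $N/64\ge NM/(128r)$.
- In all other cases, Theorem 8 applies. ∎

For guarantees of the same form as (1), there is no logarithmic gap.

**Corollary 9.** *Fix $A\ge2$. Let $\beta(N,\alpha)$ be the infimum of those $\beta$ for which every class of at most $N$ languages has an $\alpha$-timely generator making at most $\beta M+A\log_2N$ mistakes on $M$-noisy streams, for all $M$. For all sufficiently large $N$ and all $\alpha$,*
$$\max\Big\{1,\frac{N}{128\alpha}\Big\}\le\beta(N,\alpha)\le2+\frac{4N}{\alpha}.$$

*Proof.* The upper bound is Theorem 5 with $\gamma=1/2$. Letting $M\to\infty$ for two disjoint languages gives $\beta\ge1$, which settles the case $N<4\alpha$. If $N\ge4\alpha$, Theorem 7 with $M=\alpha$ gives $\beta\alpha+A\log_2N\ge N/64$. For large $N$ we have $A\log_2N\le N/128$. ∎

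## 6 Countable Classes

For a class $\{L_1,L_2,\dots\}$, the noisy bound of [KPR26, Section 7] is $(1+2\gamma)M+O(\log(2i)/\gamma)$ on $L_i$. That paper asks whether such a bound can be combined with the convergence guarantees of [MVYZ25]. It also asks for improved algorithms with finitely many mistakes under vanishing noise. Theorem 5 provides such an algorithm for finite classes.

### 6.1 Vanishing Noise

For countable classes, finitely many mistakes under vanishing noise can be had only by giving up every mistake bound that depends on the index alone.

**Theorem 10.** *Let $f:\mathbb N\to\mathbb N$ be arbitrary, and let $\varphi:\mathbb N\to[0,\infty)$ be non-decreasing and unbounded. There are a class $\{L_1,L_2,\dots\}$ and a stream $z$ with the following properties.*

1. *The stream $z$ lists all of $L_1$, and $\nu_t(L_1)\le\varphi(t)$ for all $t$.*
2. *Suppose that, for infinitely many $i$, a generator makes at most $f(i)$ mistakes on every clean stream for $L_i$. Then it makes infinitely many mistakes on $L_1$ when given $z$.*

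Each burst of noise for $L_1$ will look like clean data for a later language, whose mistake bound forces the generator to leave $L_1$.

*Proof.* Choose integer intervals $J_i=(a_i,b_i]$ for $i\ge2$ such that
$$|J_i|=f(i)+1,\qquad a_{i+1}>b_i,\qquad \varphi(a_i)\ge\sum_{j=2}^i|J_j|.$$
This is possible because $\varphi$ is unbounded. The universe consists of distinct elements $z_1,z_2,\dots$ and separate infinite sets $P_2,P_3,\dots$. Define
$$L_1=\Big\{z_t:t\notin\bigcup_iJ_i\Big\},\qquad L_i=\{z_1,\dots,z_{b_i}\}\cup P_i\quad(i\ge2).$$
The gaps between the intervals make $L_1$ infinite, and the choice of the $a_i$ gives property 1.

The prefix $z_{1:b_i}$ extends to a clean stream for $L_i$. If the generator meets the bound $f(i)$, it must output an element of $L_i$ in at least one round $t\in J_i$. The unseen elements of $L_i$ in that round are $z_t,\dots,z_{b_i}$ and the elements of $P_i$. None of them belongs to $L_1$. So each such $i$ contributes a different mistake on $L_1$. ∎

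### 6.2 Finite Noise

Under finite noise the two goals are compatible, provided the deadlines are allowed to be late enough.

**Theorem 11.** *For every countable class and every $\gamma\in(0,3/4]$, there is a generator that makes at most*
$$(1+2\gamma)\nu_T(L_i)+O(\log(2i)/\gamma)$$
*mistakes on $L_i$ in the first $T$ rounds, for all $i$ and $T$. Moreover, for all $i$ and $M$ there is a finite time after which it makes no mistake on $L_i$ on any stream that is $M$-noisy for $L_i$.*

*Proof.* Let $K_t$ be the largest $K\in[t]$ with $\mathsf{NC}_K(\{L_1,\dots,L_K\})<t-1$, or $0$ if there is none. Let $k_t$ be the largest integer $k\ge0$ with $k(k+1)\le\gamma\log_2(K_t+1)$. Both sequences are independent of the stream, are non-decreasing, and tend to infinity. Also $k_t\le K_t$.

Let $A_t$ be the set of unseen elements lying in every $L_j$ with $\max\{j,\nu_{t-1}(L_j)\}\le k_t$. A generator that outputs from $A_t$ makes no mistake on $L_i$ once $k_t\ge\max\{i,M\}$. This gives the second assertion.

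By (2), some unseen $y_t$ lies in every $L_j$ with $\max\{j,\nu_{t-1}(L_j)\}\le K_t$. In particular, $y_t\in A_t$. Let $\mu_t$ be the point mass at $x_t$ if $x_t\in A_t$. Otherwise call the round blocked, and let $\mu_t$ be the point mass at $y_t$. As in (5), at most $k_t(k_t+1)$ of the first $t$ rounds are blocked.

Fix $i$ and $T$, and put $M=\nu_T(L_i)$. If a blocked round $t\le T$ has $y_t\notin L_i$, then $K_t+1\le\max\{i,M\}$. Applying the count above to the last such round gives
$$\sum_{t\le T}\lambda_t(L_i)\le M+\gamma\log_2\max\{i,M\}\le(1+\gamma)M+\gamma\log_2i.$$
Now apply Lemma 3 with $w_0(L_i)=1/(i(i+1))$ and $\eta=\gamma/4$, and note that $(1+\gamma/2)(1+\gamma)\le1+2\gamma$. ∎

These deadlines depend on languages that come after $L_i$, so the theorem is consistent with the trade-off in [KPR26, Section 6.3].

## 7 Open Directions

Three questions remain. (1) Is the factor $\log2\alpha$ in Theorem 4 needed when $M$ is much larger than $\alpha$? In our proof it comes from the greedy cover in Theorem 8. (2) A stretch of order $N$ is necessary for $O(M+\log N)$ mistakes, and a stretch of $O(N/\gamma)$ suffices for the exact bound (1). What is the right dependence on $\gamma$? (3) Our lower bounds require deadlines to be met with certainty. How does the trade-off change if a randomized generator may miss each language's deadline with small probability?

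## A Proof from Section 4

*Proof of Lemma 3.* Write $\ell_t(L)=\mathbf 1[\hat x_t\notin L]$. Since $(1-\eta)^\lambda\le1-\eta\lambda$ for $\lambda\in[0,1]$,
$$w_t(L)\le w_{t-1}(L)\big(1+\eta(\ell_t(L)-\lambda_t(L))\big).$$
The distribution $\mu_t$ is supported on $A_t$, and a minimum is at most an average. So the choice of $\hat x_t$ gives
$$\sum_Lw_{t-1}(L)\ell_t(L)\le\sum_Lw_{t-1}(L)\lambda_t(L),$$
with an additional $2^{-t}$ on the right for infinite classes. The total weight therefore never exceeds $Z$. In particular,
$$w_0(L)\,(1+\eta)^{\sum_{t\le T}\ell_t(L)}\,(1-\eta)^{\sum_{t\le T}\lambda_t(L)}\le Z.$$
After taking logarithms, it remains to check that
$$h(\eta)=(1+2\eta)\ln(1+\eta)+\ln(1-\eta)\ge0\qquad\text{on }[0,3/4].$$
We have $h(0)=h'(0)=0$, and $h''$ is decreasing with $h''(0)>0$. So $h$ first increases and then may decrease. Since $h(3/4)=2.5\ln1.75-\ln4>0$, the inequality follows. ∎

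## B Proof from Section 5.2

*Proof of Lemma 6.* Choose independent uniformly random permutations $\pi_1,\dots,\pi_r$ of $[n]$, and set $R_j=\{\pi_1(j),\dots,\pi_r(j)\}$. The indices $j$ for which $R_j$ meets $U$ form the set $\Gamma(U)=\bigcup_s\pi_s^{-1}(U)$. We always have $|\Gamma(U)|\ge c$, which suffices when $r\le4$.

For $r>4$, put $m=\lfloor cr/4\rfloor$, so that $c\le m\le n/8$. A fixed set of size $m$ contains $\Gamma(U)$ with probability at most $(m/n)^{cr}$. The probability that some $U$ of size $c$ has $|\Gamma(U)|\le m$ is therefore at most
$$\binom nc\binom nm\Big(\frac mn\Big)^{cr}\le\Big(\frac{en}{m}\Big)^{2m}\Big(\frac mn\Big)^{4m}=\Big(\frac{em}{n}\Big)^{2m}<1.$$
So for some choice of the permutations, every such $U$ has $|\Gamma(U)|\ge m+1>cr/4$. ∎
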